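\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Ldim}{{\rm Ldim}}
\newcommand{\soa}{{\rm SOA}}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\sH{{\mathsf H}}
\def\sW{{\mathsf W}}
\def\sX{{\mathsf X}}
\def\sZ{{\mathsf Z}}
\def\deq{\triangleq}
\def\eps{\varepsilon}

\title{Regularized empirical risk minimization is universal\\ for information-stable classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Raginsky proposed to control the input-output mutual information of a learner by regularizing empirical risk minimization (ERM). We prove that this method is universal for binary classification: if any algorithm learns a class with small information, then so does ERM with independent bounded noise over an enlarged class. For a class of Littlestone dimension $d$, a fixed penalty worth at most $O(d\log^2 (2d))$ training errors already limits the information about $n$ examples to $O(d\log n)$. A Gibbs algorithm that selects its prior from a fixed family attains the risk guarantee of a finite class of size $n^{O(d)}$. Conversely, lower bounds for every class show that Littlestone dimension governs how much regularization is needed.
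\end{abstract}

\section{Introduction}

Building on work of Russo and Zou \cite{RZ}, Xu and Raginsky \cite{XR} bounded the generalization error of an algorithm by the mutual information $I(S;W)$ between its dataset and its output. They drew from this a design principle: keep the empirical risk as the objective, and add a data-independent term that makes $I(S;W)$ small. Their two examples are relative entropy to a prior, which yields the Gibbs algorithm, and independent random noise. In both examples the hypotheses share a summable budget, so the guarantees on an infinite class deteriorate along its enumeration.

For a fixed prior the obstruction is real. The Gibbs algorithm is purely differentially private, and even the lines in a finite plane require a number of examples growing with the plane under pure privacy \cite{FX}. Small information is a weaker requirement. Following Bassily et al.~\cite{BMNSY}, it was shown to be attainable exactly for the classes of finite Littlestone dimension \cite{LM,PNG,MSS}, and lines have dimension two. The learner that proves this equivalence, however, runs a tournament of online learners on many subsamples and reports a frequent outcome \cite{BLM,PNG}. This leaves the question of whether regularization reaches every class that the information bound can certify.

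We show that it does. To a class of Littlestone dimension $d$ we associate a larger hypothesis space with a rank function taking values in $\{0,\ldots,2d\}$. The rank acts as a description length, although it need not satisfy any Kraft inequality. It gives three regularizers. The first is a small multiple of the rank, and every minimizer of the penalized empirical risk has $I(S;W)=O(d\log n)$ under every distribution. The second adds independent bounded noise, and makes the information tend to zero. The third is relative entropy to a fixed \emph{family} of priors. Here the algorithm chooses its prior using the entire dataset, yet is essentially as stable as the Gibbs algorithm with a prior fixed in advance. We then prove that, for every class, the least information attainable by regularization is polynomially related to $d$, and that the third regularizer has optimal size for its stability up to a logarithm.

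The closest information bound is that of Pradeep, Nachum and Gastpar \cite{PNG}, which is roughly $2^d$ for realizable distributions. For private learning, the dependence on $d$ was made polynomial by Ghazi et al.~\cite{GGKM} and nearly linear by Moran and Yan \cite{MY}. Our privacy guarantee also has nearly linear order, and we do not claim that rate as new. The contribution is that minimizing the empirical risk plus a fixed regularizer suffices. The universality of mirror descent \cite{SST} is a result of the same kind, but it concerns stability of predictions, which allows infinite information. In multiclass learning, regularization is known not to be universal \cite{Asilis}, and finite Littlestone dimension does not imply private learnability \cite{MSY}.

We now fix notation. Let $\sX$ be countable, let $\sZ=\sX\times\{0,1\}$, and let $\ell(w,(x,y))=\I\{w(x)\ne y\}$. The dataset $S=(Z_1,\ldots,Z_n)$ consists of i.i.d.\ examples $Z_i=(X_i,Y_i)$ from an arbitrary distribution $\mu$, and $S^{-i}$ omits $Z_i$. Write
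\[
L_\mu(w)\deq\E[\ell(w,Z)],\qquad L_S(w)\deq\frac1n\sum_{i=1}^n\ell(w,Z_i).
\]
An algorithm $P_{W|S}$ competes with a class $\sH\subset\{0,1\}^{\sX}$ and has its output in a space $\sW\supset\sH$. Section~\ref{sec:proper} explains how to return an element of $\sH$. The bound of \cite[Theorem~1]{XR} reads
\begin{align}\label{eq:xr}
|{\rm gen}(\mu,P_{W|S})|\deq\big|\E[L_\mu(W)-L_S(W)]\big|\le\sqrt{\frac{I(S;W)}{2n}} .
\end{align}
A complete binary tree with internal nodes labeled by points of $\sX$ is \emph{shattered} by $\sH$ if the labeling given by each root-to-leaf path is realized by some $h\in\sH$. The Littlestone dimension $\Ldim(\sH)$ is the largest depth of such a tree, with $\Ldim(\emptyset)=-1$. Logarithms are natural.

\section{Regularized ERM and input-output mutual information}

A \emph{regularizer} is a possibly random function $R$, independent of $S$, from distributions on $\sW$ to $[0,\infty]$. It may depend on $\sH$ and $n$, but not on $\mu$. A \emph{regularized ERM algorithm} draws $W$ from a solution of
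\begin{align}\label{eq:rerm}
\min_P\left(\int L_S\,{\rm d}P+R(P)\right).
\end{align}
We say that $R$ has \emph{size} $\alpha$ if $R(P)\le\alpha$ whenever $P$ is a point mass at an element of $\sH$. Comparing the solution with these point masses and using \eqref{eq:xr} gives
\begin{align}\label{eq:risk}
\E[L_\mu(W)]\le\inf_{h\in\sH}L_\mu(h)+\alpha+{\rm gen}(\mu,P_{W|S})
\le\inf_{h\in\sH}L_\mu(h)+\alpha+\sqrt{\frac{I(S;W)}{2n}} .
\end{align}
The aim is to make both $\alpha$ and $\sup_\mu I(S;W)$ small.

The usual analysis of the Gibbs algorithm changes one example at a time \cite{MT,RRTWX}. It therefore needs only a prior that is independent of the example being changed. Call an algorithm \emph{$(\beta,\delta)$-locally Gibbs} if, for each $i$ and $s^{-i}$, there is a prior $Q$ such that, for every value of $z_i$, the law $P_{W|S=s}$ is within total variation distance $\delta$ of the distribution proportional to $Q(w)e^{-\beta L_s(w)}$.

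\begin{lemma}[proved in Appendix~\ref{appd:local}]\label{lm:local}
Let $0<\beta\le n$ and $\delta\le1/2$. A $(\beta,\delta)$-locally Gibbs algorithm is $(2\beta/n,9\delta)$-differentially private and has $|{\rm gen}(\mu,P_{W|S})|\le\beta/(4n)+2\delta$. Suppose also that, for each $i$ and $s^{-i}$, one set of size at most $K$ supports both $Q$ and all the laws $P_{W|S=s}$. Then, with $h_2$ the binary entropy function,
\begin{align}\label{eq:local}
I(S;W)\le\frac{\beta^2}{8n}+2n\big(\delta\log K+h_2(\delta)\big).
\end{align}
\end{lemma}

\section{A rank function for Littlestone classes}

Throughout this section and the next, $d=\Ldim(\sH)$ is finite and positive, except where stated otherwise. Fix an integer $k\ge2d+1$ and put
\[
M\deq n+(2d+1)k .
\]
The choice $k=2d+1$ suffices outside Section~\ref{sec:proper}. It gives $M\le n^2$ when $n\ge4d$.

\subsection{Certificates and rank}

A \emph{pattern} is a function $p$ from a finite subset of $\sX$ to $\{0,1\}$. We write $p\subset w$ if $w$ extends $p$, and set $\sH_p=\{h\in\sH:p\subset h\}$. The output space is
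\[
\sW\deq\big\{w\in\{0,1\}^{\sX}:\ \sH_p\ne\emptyset\text{ for all }p\subset w\text{ with }|p|\le k\big\}\supset\sH .
\]
Local realizability of this kind is also used in proper online learning \cite{HLM}.

For $\sH_p\ne\emptyset$, let $\soa_p(x)$ be the label $y$ that maximizes the Littlestone dimension of $\{h\in\sH_p:h(x)=y\}$, with ties resolved to $0$. This is Littlestone's standard optimal algorithm \cite{Lit}. It extends $p$. Imposing the opposite label at any point lowers the dimension, since otherwise two shattered trees could be joined into a deeper one.

Define the \emph{score} of a pattern by
\[
\rho(p)\deq2\big(d-\Ldim(\sH_p)\big)-|p| ,
\]
and call $p$ \emph{admissible} if $\sH_p\ne\emptyset$ and $\rho(p)\ge0$. The empty pattern is admissible, and an admissible pattern has $|p|\le2d$ and $\rho(p)\le2d$. If $p\subset w\in\sW$ is admissible, then
\begin{align}\label{eq:step}
w(x)\ne\soa_p(x)\ \Longrightarrow\ p'=p\cup\{(x,w(x))\}\text{ is admissible and }\rho(p')\ge\rho(p)+1 .
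\end{align}
Indeed, $|p'|\le k$, so $\sH_{p'}$ is nonempty, and its dimension is smaller than that of $\sH_p$.

The \emph{rank} of $w\in\sW$ is
\[
r(w)\deq\max\{\rho(p):p\subset w\text{ admissible}\}\in\{0,\ldots,2d\}.
\]
Fix a maximizer $p_w$, the \emph{certificate} of $w$. By \eqref{eq:step}, $w=\soa_{p_w}$. In particular, $\sW$ is countable. Write $v\preceq w$ if $p_v\subset w$, and $v\prec w$ if also $v\ne w$. Another application of \eqref{eq:step} gives
\begin{align}\label{eq:rank}
v\prec w\ \Longrightarrow\ r(w)\ge r(v)+1 .
\end{align}
We do not need this relation to be transitive.

For example, for indicators of sets of at most $d$ points in an infinite domain, the rank is the size of the set and $\preceq$ is inclusion. In general, maximizing the score plays the role of the irreducibility condition of \cite{GGKM}.

\subsection{Sets identified by few evaluations}

A set $B\subset\sW$ is \emph{$m$-identifiable} if a deterministic adaptive strategy can determine an unknown $w\in B$ from its values at $m$ or fewer points. The first lemma counts such a set by the positions of an online learner's mistakes, as in \cite{BPS}.

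\begin{lemma}[proved in Appendix~\ref{appd:structure}]\label{lm:count}
If $B$ is $m$-identifiable, $p$ is admissible, and $j\ge0$ is an integer, then
\[
\big|\{w\in B:\ p\subset w,\ r(w)\le\rho(p)+j\}\big|\le(m+1)^j .
\]
In particular, $|B|\le(m+1)^{2d}$.
\end{lemma}

The second says that, outside one identifiable set, every hypothesis can be replaced by a hypothesis of lower rank with the same behavior on the data.

\begin{lemma}[proved in Appendix~\ref{appd:structure}]\label{lm:retract}
For every $V\subset\sX$ with $|V|\le n$, there are an $M$-identifiable set $A(V)\subset\sW$ and a map $\pi_V:\sW\to A(V)$ such that $\pi_V(w)\preceq w$ and $\pi_V(w)$ agrees with $w$ on $V$.
\end{lemma}

\section{Regularizers with input-output mutual information stability}

\subsection{A bounded penalty}

Unregularized ERM can reveal arbitrarily much even when $d=1$. If $\sH$ consists of point functions and $\mu$ is uniform on $m$ positive examples, its output identifies a sample point, so $I(S;W)\ge\log(m/n)$. A very small penalty removes this behavior for every Littlestone class.

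\begin{theorem}[proved in Appendix~\ref{appd:penalty}]\label{th:penalty}
There is an absolute constant $C$ for which the following holds. Let $n\ge4d$ and $\lambda=C\log^2(2d)$, and let
\[
W\in\argmin_{w\in\sW}\Big(L_S(w)+\frac{\lambda}{n}\,r(w)\Big),
\]
with ties resolved in any way. The regularizer has size $2d\lambda/n$, and under every $\mu$,
\[
I(S;W)\le H(W)\le8d\log M .
\]
\end{theorem}

With $k=2d+1$, the bound \eqref{eq:risk} now certifies an excess risk of order
\[
\sqrt{\frac{d\log n}{n}}+\frac{d\log^2(2d)}{n}.
\]
For a finite class, the bound $H(W)\le\log|\sH|$ comes from counting the possible outputs. Here infinitely many outputs may be possible. The entropy is small because every minimizer can be reconstructed from each of two disjoint small parts of the dataset.

\subsection{Noisy empirical risk minimization}

The noisy ERM algorithm of \cite{XR} outputs
\begin{align}\label{eq:noisy}
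W=\argmin_{w\in\sW}\big(L_S(w)+N_w\big)
\end{align}
for independent noise variables $N_w$. The analysis given there sums one channel capacity per hypothesis, so its noise levels grow along an infinite class. Calibrating by rank allows uniformly bounded noise. Let $G_w$ be i.i.d.\ Gumbel variables, with $\PP[G_w\le t]=\exp(-e^{-t})$. Put $b=(2d+6)\log(M+1)$, let $\xi_w$ be $G_w$ clipped to $[-b,b]$, and set
\begin{align}\label{eq:noise}
N_w\deq\frac{3b\,r(w)+b-\xi_w}{\beta}.
\end{align}

\begin{theorem}[proved in Appendix~\ref{appd:noisy}]\label{th:noisy}
Let $1\le\beta\le n$. With the noise \eqref{eq:noise}, the minimizer in \eqref{eq:noisy} exists and is almost surely unique. The regularizer has size $64d^2\log(M+1)/\beta$, and
\[
\sup_\mu I(S;W)\le\frac{\beta^2}{4n}.
\]
\end{theorem}

\begin{corollary}\label{co:universal}
For a binary class $\sH$ on a countable domain with $|\sH|\ge2$, the following are equivalent.
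\begin{enumerate}
\item Some algorithm PAC learns $\sH$ with $\sup_\mu I(S;W)=o(n)$.
\item $\Ldim(\sH)<\infty$.
\item A noisy ERM algorithm with independent, uniformly bounded noise, over a space containing $\sH$, has excess risk at most $o(1)$ and $I(S;W)=o(1)$, uniformly in $\mu$.
\end{enumerate}
\end{corollary}

The first statement implies the second by the lower bound of Livni and Moran \cite{LM}, as recorded in \cite{PNG,MSS}. The second implies the third by Theorem~\ref{th:noisy} with $\beta=n^{1/4}$ and \eqref{eq:risk}. The third implies the first by Markov's inequality.

\subsection{Gibbs algorithm with a family of priors}

To derive the Gibbs algorithm, \cite{XR} replaces the unknown marginal $P_W$ by one prior. We use a fixed family instead. Let $0<\delta\le1/2$ and $\theta=\delta/(4(M+1))$. For each nonempty $M$-identifiable set $B$, put
\[
Q_B(w)\deq\tfrac12\,\theta^{r(w)}\,\I\{w\in B\}.
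\]
By Lemma~\ref{lm:count} with $p=\emptyset$, the mass of $Q_B$ is at most $\frac12\sum_{j\ge0}(\delta/4)^j\le1$. Thus
\begin{align}\label{eq:family}
R(P)\deq\frac1\beta\inf_B D(P\|Q_B)
\end{align}
is nonnegative. By the Gibbs variational formula, \eqref{eq:rerm} is solved by choosing $B$ to maximize the marginal likelihood
\[
\mathcal Z_S(B)\deq\sum_w Q_B(w)e^{-\beta L_S(w)},
\]
and then running the Gibbs algorithm with prior proportional to $Q_B$. A maximizer exists because $\mathcal Z_S(B)$ takes finitely many values.

\begin{theorem}[proved in Appendix~\ref{appd:gibbs}]\label{th:gibbs}
Let $1\le\beta\le n$. The regularizer \eqref{eq:family} has size
\[
\alpha=\frac{2d+1}{\beta}\log\frac{4(M+1)}{\delta}.
\]
With any rule for ties, the algorithm is $(\beta,\delta)$-locally Gibbs. It is therefore $(2\beta/n,9\delta)$-differentially private, and
\begin{align}\label{eq:gibbsrisk}
\E[L_\mu(W)]\le\inf_{h\in\sH}L_\mu(h)+\alpha+\frac{\beta}{4n}+2\delta .
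\end{align}
If $\sX$ is finite and $\delta=M^{-5}/\log(|\sX|+2)$, then also $\sup_\mu I(S;W)\le\beta^2/(4n)$.
\end{theorem}

For polynomially small $\delta$, \eqref{eq:gibbsrisk} is the guarantee of \cite[Corollary~2]{XR} for a finite class, with $\log|\sH|$ replaced by $O(d\log n)$. Unlike that guarantee, it holds uniformly over infinite classes.

\subsection{Outputs in the original class}\label{sec:proper}

Let $0<\eta<1$, and take $k\ge C'(d/\eta)\log(2/\eta)$ for a sufficiently large absolute constant $C'$. Fix $w\in\sW$. The sets $\{x:h(x)\ne w(x)\}$, $h\in\sH$, have VC dimension at most $d$. Under any distribution on $\sX$, some $k$ points therefore meet all those of mass greater than $\eta$ \cite{HW}. Some $h\in\sH$ agrees with $w$ on these points, and hence differs from $w$ on mass at most $\eta$.

The minimax theorem holds for $\{0,1\}$-valued games of finite Littlestone dimension \cite{HLM}. It gives a distribution $\nu_w$ on $\sH$ with $\nu_w\{h:h(x)\ne w(x)\}\le2\eta$ for every $x$. Drawing the final output from $\nu_W$ is data-independent postprocessing. It adds at most $2\eta$ to the risk and does not increase the information.

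This also covers any $\{0,1\}$-valued loss on a countable instance space whose loss functions form a class of finite Littlestone dimension: regard the loss functions as classifiers and give every instance the label $0$.

\section{Lower-bounding the amount of regularization}

We finish with lower bounds that hold for each class, rather than for a worst case among classes of a given dimension. They allow arbitrary regularizers and arbitrary output classifiers.

\begin{theorem}[proved in Appendix~\ref{appd:lower}]\label{th:lower}
Let $\Ldim(\sH)\ge d\ge1$, and consider a regularized ERM algorithm of size $\alpha$.
\begin{enumerate}
\item If $0<\alpha\le1/8$ and $n\ge d/\alpha^2$, then $\displaystyle\sup_\mu I(S;W)\ge\frac{d}{2592\,\alpha^2n}$.
\item If $n$ is even and replacing one example changes the output law by at most $\tau>0$ in total variation, then $\displaystyle\alpha\ge\frac{d}{2n}\Big\lfloor\min\Big\{\frac1{8\tau},\frac n{2d}\Big\}\Big\rfloor$.
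\end{enumerate}
\end{theorem}

The second part is a batch form of the stability argument for perturbed leaders \cite{KV,AJLMT}. For $d\le\beta\le cn$, with $c$ a small absolute constant, it shows that stability $\tau=O(\beta/n)$ requires size $\Omega(d/\beta)$. Theorem~\ref{th:gibbs} with $\delta=1/n$ attains this up to a logarithm for every class. Unrestricted private learners obey no such bound, since thresholds of dimension $d$ can be learned privately from ${\rm poly}(\log^*d)$ examples \cite{KLMNS}.

The first part and Theorem~\ref{th:noisy} give the corresponding statement for information.

\begin{corollary}\label{co:twosided}
Let $1\le d=\Ldim(\sH)<\infty$ and $k=2d+1$. Let $\eps_n(\alpha)$ be the infimum of $\sup_\mu I(S;W)$ over regularized ERM algorithms of size $\alpha\in(0,1/8]$. If $n\ge\max\{d/\alpha^2,\,64d^2\log(M+1)/\alpha\}$, then
\[
\frac{d}{2592\,\alpha^2n}\le\eps_n(\alpha)\le\frac{1024\,d^4\log^2(M+1)}{\alpha^2n}.
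\]
\end{corollary}

We have not determined the exact power of $d$ in this corollary. Theorem~\ref{th:gibbs} improves $d^4$ to $d^2$ on finite domains, at the cost of a factor polynomial in $\log\log|\sX|$. Our results do not address general real-valued losses or computational efficiency.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lm:local}}\label{appd:local}

Datasets $s,s'$ differing only at position $i$ share the prior $Q$, and their Gibbs distributions have density ratio at most $e^{2\beta/n}$. Hence $P_{W|S=s}(E)\le e^{2\beta/n}P_{W|S=s'}(E)+(1+e^2)\delta$ for every event $E$.

Now condition on $S^{-i}=s^{-i}$. For $0\le t\le1$, let
\[
\Gamma_t(w)\propto Q(w)\exp\Big(-\frac\beta n\sum_{l\ne i}\ell(w,z_l)-\frac{t\beta}n\ell(w,z_i)\Big).
\]
The law $\Gamma_0$ does not depend on $z_i$, and
\[
D(\Gamma_1\|\Gamma_0)=\int_0^1t\,{\rm Var}_{\Gamma_t}\Big(\frac\beta n\ell(\cdot,z_i)\Big){\rm d}t\le\frac{\beta^2}{8n^2}.
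\]
Thus $\tilde W\sim\Gamma_1$ has $I(Z_i;\tilde W\,|\,S^{-i}=s^{-i})\le\beta^2/(8n^2)$.

Applying \eqref{eq:xr} to the single example $Z_i$ bounds the absolute value of the conditional expectation of $L_\mu(\tilde W)-\ell(\tilde W,Z_i)$ by $\beta/(4n)$. Replacing $\tilde W$ by $W$ changes it by at most $2\delta$. Averaging over $s^{-i}$ and $i$ proves the generalization bound.

By Fano's inequality, two laws on $K$ points at total variation distance at most $\delta\le1/2$ have entropies differing by at most $\delta\log K+h_2(\delta)$. Apply this to $W$ and $\tilde W$, both with and without conditioning on $Z_i$. Finally, independence of the examples gives
\[
I(S;W)=\sum_iI(Z_i;W|Z_1,\ldots,Z_{i-1})\le\sum_iI(Z_i;W|S^{-i}),
\]
and \eqref{eq:local} follows. \qed

We record a numerical consequence. Since $M\ge\max\{n,10\}$, we have $h_2(M^{-5})\le M^{-5}(1+5\log M)\le1.3M^{-4}$. Under the hypotheses of the lemma, therefore,
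\begin{align}\label{eq:numeric}
\beta\ge1,\quad\delta\le M^{-5},\quad\delta\log K\le M^{-4}
\quad\Longrightarrow\quad I(S;W)\le\frac{\beta^2}{8n}+\frac{4.6\,n}{M^4}\le\frac{\beta^2}{4n}.
\end{align}

\section{Proof of Lemmas~\ref{lm:count} and~\ref{lm:retract}}\label{appd:structure}

\begin{proof}[Proof of Lemma~\ref{lm:count}]
Run the identifying strategy on $w\in B$ with $p\subset w$. Starting from $p$, predict each answer by the SOA of the current pattern, and add the labeled point to the pattern only after a mistake. By \eqref{eq:step}, there are at most $r(w)-\rho(p)\le j$ mistakes. Their positions determine all the answers by induction, and hence determine $w$. There are at most $(m+1)^j$ possible sets of positions. The last claim is the case $p=\emptyset$, $j=2d$.
\end{proof}

We next describe a procedure that is used twice. For each classifier $v$, fix a \emph{test pattern} $T(v)\subset v$ of size at most $k$. If $v\in\sW$, take $T(v)=p_v$. Otherwise choose $T(v)$ with $\sH_{T(v)}=\emptyset$.

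A \emph{run} with target $w\in\sW$ maintains an admissible pattern $p\subset w$, initially empty. In each round it sets $v=\soa_p$ and proceeds as follows.
\begin{itemize}
\item If $T(v)\not\subset w$, it adds to $p$ the first point of $T(v)$ at which $v$ and $w$ differ, with the label given by $w$. This is an \emph{internal step}.
\item If $T(v)\subset w$, then $v\in\sW$ and $v\preceq w$. We call $v$ a \emph{proposal}. The run may stop and return $v$. Alternatively, given a point $x$ with $v(x)\ne w(x)$, it may replace $p$ by $p_v\cup\{(x,w(x))\}$. This is an \emph{external step}.
\end{itemize}
A proposal extends $p$, so $\rho(p_v)=r(v)\ge\rho(p)$, and it satisfies $v=\soa_{p_v}$. By \eqref{eq:step}, either kind of step increases the score. Consequently a run has at most $2d$ steps, and its successive proposals have strictly increasing ranks.

\begin{proof}[Proof of Lemma~\ref{lm:retract}]
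First evaluate $w$ on $V$. Then perform a run, evaluating $w$ on the domain of $T(v)$ in each round. If a proposal disagrees with any evaluation made so far, take an external step at the first such point. Otherwise return the proposal as $\pi_V(w)$. There are at most $2d+1$ rounds, and hence at most $M$ evaluations.

The result satisfies $\pi_V(w)\preceq w$ and agrees with $w$ at every evaluated point. In particular, the run with target $\pi_V(w)$ has the same transcript and returns $\pi_V(w)$. The procedure therefore identifies every member of the image $A(V)$ of $\pi_V$.
\end{proof}

\section{Proof of Theorem~\ref{th:penalty}}\label{appd:penalty}

We use the spread lemma, introduced by Alweiss, Lovett, Wu and Zhang \cite{ALWZ}, in the following form, which is a consequence of the main theorem of \cite{FKNP}. There is an absolute constant $C_0$ with this property. Let $m\ge2$ and $\kappa\ge C_0\log m$. Suppose that a random subset $U$ of a finite set satisfies $|U|\le m$ and $\PP[U\supset J]\le\kappa^{-|J|}$ for all $J$. Then a uniformly random subset of the ground set contains a possible value of $U$ with probability greater than $1/2$. Applying this to the subset and its complement shows that $U$ has two disjoint possible values.

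Fix a dataset $s$ and a minimizer $w$. Minimizers exist because the objective takes finitely many values. If $v\prec w$, the \emph{gap} $j=r(w)-r(v)$ lies in $\{1,\ldots,2d\}$, and optimality gives
\[
nL_s(v)-nL_s(w)\ge\lambda j .
\]
Hence $v(x_i)\ne w(x_i)$ for at least $\lambda j$ indices $i$.

Perform a run with target $w$. At each proposal $v\ne w$, choose one of these indices uniformly and take an external step at $x_i$. The run must eventually propose $w$, where we stop it. Let $U$ be the set of chosen indices, so $|U|\le2d$.

The gaps strictly decrease during the run. Given the past, a step with gap $j$ chooses a specified index with probability at most $1/(\lambda j)$. If $J\subset U$, the elements of $J$ were chosen at distinct gaps. Summing over assignments of gaps to these elements, and conditioning in decreasing order of gap, we obtain
\[
\PP[U\supset J]\le\Big(\sum_{j=1}^{2d}\frac1{\lambda j}\Big)^{|J|}\le\Big(\frac{1+\log(2d)}{\lambda}\Big)^{|J|}.
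\]
For large enough $C$, the spread lemma applies. Thus two runs return $w$ using disjoint sets of indices. Since $n\ge4d$, these sets extend to disjoint sets of size exactly $2d$.

It remains to convert repetition into an entropy bound, an idea also used in \cite{PNG}. For $u\in\sX^{2d}$, let $\mathcal L(u)$ consist of the hypotheses returned by runs whose external steps use points of $u$. Each step is specified by a point of the current test pattern or a coordinate of $u$, because the new label is the opposite of the current prediction. Therefore
\[
|\mathcal L(u)|\le(2d+k+1)^{2d}\le M^{2d}.
\]
Put $a(w)=\PP[w\in\mathcal L(X_1,\ldots,X_{2d})]$, so that $\sum_wa(w)\le M^{2d}$. A union bound over the two disjoint index sets, and independence of the examples, give
\[
P_W(w)\le n^{4d}a(w)^2 .
\]
By Jensen's inequality,
\[
H(W)=2\,\E\log P_W(W)^{-1/2}\le2\log\sum_w\sqrt{P_W(w)}\le2\log\big(n^{2d}M^{2d}\big)\le8d\log M .
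\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{th:noisy}}\label{appd:noisy}

The size bound follows from $0\le N_w\le(6d+2)b/\beta\le64d^2\log(M+1)/\beta$.

Fix $i$ and $s^{-i}$. Let $V=\{x_l:l\ne i\}$ and $A=A(V)$. If $w\notin A$, then $v=\pi_V(w)$ satisfies $v\prec w$ and $L_s(v)\le L_s(w)+1/n$, whatever the value of $z_i$. By \eqref{eq:rank},
\[
\big(L_s(v)+N_v\big)-\big(L_s(w)+N_w\big)\le\frac1n-\frac b\beta<0 .
\]
Thus the minimum is attained, and every minimizer lies in $A$, a set of size at most $K=(M+1)^{2d}$.

We check uniqueness. Clipping creates atoms, so the hypotheses are to be ordered by $G_w$ when their clipped objectives coincide, the larger $G_w$ being preferred. This convention is part of the meaning of the minimizer in \eqref{eq:noisy}, and it selects a unique element of $A$ almost surely. The estimates below hold for any convention.

Each $G_w$ is clipped with probability at most $2e^{-b}$. No variable indexed by $A$ is clipped, except on an event of probability at most
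\[
2Ke^{-b}=2(M+1)^{-6}\le M^{-5}.
\]
Outside this event, $W$ maximizes $G_w-3b\,r(w)-\beta L_s(w)$ over $A$. By the Gumbel-max identity, this last maximizer has law proportional to $e^{-3b\,r(w)}e^{-\beta L_s(w)}$ on $A$. The algorithm is therefore $(\beta,M^{-5})$-locally Gibbs. Since $A$ is $M$-identifiable, we also have $\log|A|\le M$, and \eqref{eq:numeric} gives the information bound. \qed

\section{Proof of Theorem~\ref{th:gibbs}}\label{appd:gibbs}

Taking $B=\{h\}$ shows that the size is at most $\beta^{-1}\log(2\theta^{-2d})\le(2d+1)\beta^{-1}\log(1/\theta)$.

Fix $i$ and $s^{-i}$, and let $V$ and $A$ be as in Appendix~\ref{appd:noisy}. For any value of $z_i$, let $B$ maximize $\mathcal Z_s$. Since $A$ is $M$-identifiable,
\begin{align}\label{eq:opt}
\mathcal Z_s(B)\ge\mathcal Z_s(A).
\end{align}
For each $v\in A$, Lemma~\ref{lm:count} with $p=p_v$, together with \eqref{eq:rank}, gives
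\[
\sum_{w\in B:\,v\prec w}\theta^{r(w)}\le\theta^{r(v)}\sum_{j\ge1}\big((M+1)\theta\big)^j\le\frac\delta3\,\theta^{r(v)} .
\]
Charge each $w\in B\setminus A$ to $v=\pi_V(w)\prec w$. These hypotheses agree on $V$, so
\[
e^{-\beta L_s(w)}\le e^{\beta/n}e^{-\beta L_s(v)}\le e\cdot e^{-\beta L_s(v)}.
\]
Summing over $v\in A$ yields
\begin{align}\label{eq:outside}
\mathcal Z_s(B\setminus A)\le\delta\,\mathcal Z_s(A).
\end{align}
The Gibbs laws on $A$ and $B$ are obtained by normalizing the same weights. By \eqref{eq:opt} and \eqref{eq:outside}, their total variation distance is
\[
1-\frac{\mathcal Z_s(A\cap B)}{\mathcal Z_s(B)}=\frac{\mathcal Z_s(B\setminus A)}{\mathcal Z_s(B)}\le\delta .
\]
As $A$ does not depend on $z_i$, the algorithm is $(\beta,\delta)$-locally Gibbs. Privacy and \eqref{eq:gibbsrisk} follow from Lemma~\ref{lm:local} and \eqref{eq:risk}.

If $\sX$ is finite, then $\sW$ is $|\sX|$-identifiable, so $\log|\sW|\le2d\log(|\sX|+1)$. The stated value of $\delta$ satisfies \eqref{eq:numeric} with $K=|\sW|$. \qed

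\section{Proof of Theorem~\ref{th:lower}}\label{appd:lower}

In this proof labels lie in $\{-1,1\}$, so that $\ell(w,(x,y))=(1-yw(x))/2$. Let $\Phi(s)$ be the optimal value in \eqref{eq:rerm}, averaged over the regularizer. Then
\begin{align}\label{eq:range}
\inf_wL_s(w)\le\Phi(s)\le\inf_{h\in\sH}L_s(h)+\alpha .
\end{align}
Using the solution for $s$ as a candidate for $s'$ gives
\begin{align}\label{eq:super}
\Phi(s')-\Phi(s)\le\E\big[L_{s'}(W)-L_s(W)\,\big|\,S=s\big].
\end{align}
Fix a shattered tree of depth $d$ and a uniformly random path $\sigma\in\{-1,1\}^d$. Its $j$th point $x_j$ depends only on $\sigma_1,\ldots,\sigma_{j-1}$.

\emph{First part.} Let $\eps=\sup_\mu I(S;W)$. Randomly permuting the dataset before running the algorithm preserves \eqref{eq:super} and does not increase the information. We may thus assume that the algorithm is symmetric, and then $I(Z_1;W)\le\eps/n$ under every $\mu$.

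Put $\gamma=4\alpha\le1/2$. Let $\nu_{x,u}$ be the law of an example at $x$ whose label has mean $u$, and let $\nu_0=\nu_{x_1,0}$. Define
\[
\mu_j=\frac1d\sum_{l\le j}\nu_{x_l,\gamma\sigma_l}+\Big(1-\frac jd\Big)\nu_0,
\qquad F(\mu)=\E_{S\sim\mu^{\otimes n}}\Phi(S).
\]
By \eqref{eq:range}, $F(\mu_0)\ge\frac12-\frac1{2\sqrt n}$ and $F(\mu_d)\le\frac{1-\gamma}2+\alpha$. Since $n\ge1/\alpha^2$,
\begin{align}\label{eq:drop}
F(\mu_0)-\E_\sigma F(\mu_d)\ge\alpha/2 .
\end{align}

To bound one increment, fix $j$ and $\sigma_1,\ldots,\sigma_{j-1}$. For $0<t\le1$ and $|u|\le\gamma$, consider the distribution
\[
\mu_{t,u}=\mu_{j-1}+\frac td(\nu_{x_j,u}-\nu_0).
\]
Under it, write $g(t,u)=\E[W(x_j)]$ and $a_y=\E[W(x_j)\,|\,Z_1=(x_j,y)]$. Each example $(x_j,y)$ has mass at least $t/(4d)$. Hence $D(P_{W|Z_1=(x_j,y)}\|P_W)\le4d\eps/(nt)$, and Pinsker's inequality gives
\[
|a_y-g(t,u)|\le\Delta_t\deq\sqrt{\frac{8d\eps}{nt}} .
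\]
Differentiating the product measure and using symmetry,
\begin{align}\label{eq:du}
|\partial_ug(t,u)|=\frac{nt}{2d}\,|a_1-a_{-1}|\le\sqrt{\frac{8n\eps}{d}} .
\end{align}
Similarly, for independent $Z=(x_j,Y)\sim\nu_{x_j,u}$, $Z'\sim\nu_0$ and $S^{-1}\sim\mu_{t,u}^{\otimes(n-1)}$,
\[
-\partial_tF(\mu_{t,u})=\frac nd\,\E\big[\Phi(Z',S^{-1})-\Phi(Z,S^{-1})\big].
\]
Apply \eqref{eq:super} with $W$ trained on $(Z,S^{-1})$. Its expected loss on $Z'$ is $1/2$, so
\[
-\partial_tF(\mu_{t,u})\le\frac1{2d}\,\E[Ya_Y]\le\frac1{2d}\big(u\,g(t,u)+\Delta_t\big).
\]
By \eqref{eq:du}, the average of $u\,g(t,u)$ over $u=\pm\gamma$ is at most $\gamma^2\sqrt{8n\eps/d}$. Integrating over $t$, summing over $j$, and using $d/n\le\alpha^2$, we get
\[
F(\mu_0)-\E_\sigma F(\mu_d)\le\Big(\frac{\gamma^2}2+\frac dn\Big)\sqrt{\frac{8n\eps}d}\le9\alpha^2\sqrt{\frac{8n\eps}d}.
\]
Comparison with \eqref{eq:drop} gives $\eps\ge d/(2592\,\alpha^2n)$.

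\emph{Second part.} Let $m=\lfloor\min\{1/(8\tau),n/(2d)\}\rfloor$. Start with a dataset $s_0$ consisting of $n/2$ pairs $(x_1,1),(x_1,-1)$. Obtain $s_j$ from $s_{j-1}$ by replacing $m$ of the remaining pairs with $2m$ copies of $(x_j,\sigma_j)$.

The output on $s_{j-1}$ is independent of $\sigma_j$. Averaged over $\sigma_j$, the output on $s_j$ therefore errs on $(x_j,\sigma_j)$ with probability at least $1/2-2m\tau\ge1/4$. By \eqref{eq:super},
\[
\E_\sigma[\Phi(s_{j-1})-\Phi(s_j)]\le\frac{2m}n\Big(\frac12-\frac14\Big)=\frac m{2n}.
\]
On the other hand, \eqref{eq:range} gives $\Phi(s_0)\ge1/2$ and $\Phi(s_d)\le1/2-md/n+\alpha$. Summing over $j$ proves $\alpha\ge md/(2n)$. \qed

\begin{thebibliography}{99}

\bibitem{RZ} D.~Russo and J.~Zou, ``How much does your data exploration overfit? Controlling bias via information usage,'' arXiv:1511.05219.

\bibitem{XR} A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{NIPS}, 2017.

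\bibitem{FX} V.~Feldman and D.~Xiao, ``Sample complexity bounds on differentially private learning via communication complexity,'' in \emph{COLT}, 2014.

\bibitem{BMNSY} R.~Bassily, S.~Moran, I.~Nachum, J.~Shafer, and A.~Yehudayoff, ``Learners that use little information,'' in \emph{ALT}, 2018.

\bibitem{LM} R.~Livni and S.~Moran, ``A limitation of the PAC-Bayes framework,'' in \emph{NeurIPS}, 2020.

\bibitem{PNG} A.~Pradeep, I.~Nachum, and M.~Gastpar, ``Finite Littlestone dimension implies finite information complexity,'' in \emph{ISIT}, 2022.

\bibitem{MSS} S.~Moran, H.~Schefler, and J.~Shafer, ``The Bayesian stability zoo,'' in \emph{NeurIPS}, 2023.

\bibitem{BLM} M.~Bun, R.~Livni, and S.~Moran, ``An equivalence between private classification and online prediction,'' in \emph{FOCS}, 2020.

\bibitem{GGKM} B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi, ``Sample-efficient proper PAC learning with approximate differential privacy,'' in \emph{STOC}, 2021.

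\bibitem{MY} S.~Moran and C.~Yan, ``Nearly linear private learning of Littlestone classes,'' arXiv:2610.23160, 2026.

\bibitem{SST} N.~Srebro, K.~Sridharan, and A.~Tewari, ``On the universality of online mirror descent,'' in \emph{NIPS}, 2011.

\bibitem{Asilis} J.~Asilis, S.~Dughmi, V.~Sharan, A.~Sun, S.-H.~Teng, and C.~Wang, ``Algorithmic principles for multiclass learning are hard to come by: Limits of regularization and proper learning,'' arXiv:2608.26516, 2026.

\bibitem{MSY} S.~Moran, A.~Shlimovich, and C.~Yan, ``Separating online and private learnability using random graphs,'' arXiv:2612.36889, 2026.

\bibitem{MT} F.~McSherry and K.~Talwar, ``Mechanism design via differential privacy,'' in \emph{FOCS}, 2007.

\bibitem{RRTWX} M.~Raginsky, A.~Rakhlin, M.~Tsao, Y.~Wu, and A.~Xu, ``Information-theoretic analysis of stability and bias of learning algorithms,'' in \emph{IEEE Information Theory Workshop}, 2016.

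\bibitem{HLM} S.~Hanneke, R.~Livni, and S.~Moran, ``Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games,'' in \emph{COLT}, 2021.

\bibitem{Lit} N.~Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol.~2, 1988.

\bibitem{BPS} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz, ``Agnostic online learning,'' in \emph{COLT}, 2009.

\bibitem{HW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K.~Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, 1989.

\bibitem{KV} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol.~71, 2005.

\bibitem{AJLMT} J.~Abernethy, Y.~H.~Jung, C.~Lee, A.~McMillan, and A.~Tewari, ``Online learning via the differential privacy lens,'' in \emph{NeurIPS}, 2019.

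\bibitem{KLMNS} H.~Kaplan, K.~Ligett, Y.~Mansour, M.~Naor, and U.~Stemmer, ``Privately learning thresholds: Closing the exponential gap,'' in \emph{COLT}, 2020.

\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, 2021.

\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park, ``Thresholds versus fractional expectation-thresholds,'' \emph{Ann. of Math.}, vol.~194, 2021.

\end{thebibliography}
\end{document}
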